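\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,booktabs,times}
\usepackage[margin=1in]{geometry}

\def\me{\mathrm e}
\def\dif{\mathrm d}
\def\var{\mathrm{var}}
\def\N{\mathrm{N}}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\bbR{\mathbb R}
\def\one{\mathbf 1}
\def\PS{\mathcal P_{\text{\tiny PS}}}
\def\OR{\mathcal P_{\text{\tiny OR}}}
\def\MA{{\text{\tiny MA}}}
\def\DR{{\text{\tiny DR}}}
\def\POL{{\text{\tiny POL}}}

\newenvironment{prf}{\noindent\textbf{Proof.}}{\hfill$\Box$\vspace{.1in}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{pro}{Proposition}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\begin{document}

\begin{center}
{\Large Computational Limits of Doubly Robust Inference for Local Average Treatment Effects with Unknown Selection Functions, under a Lattice Assumption}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
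\end{center}

\paragraph{Abstract.}
Consider confidence intervals for the local average treatment effect from $n$ observations and polynomially many regressors $p$, with bounded data, a well-conditioned design, overlap and a strong instrument. Sun \& Tan (2020) gave tractable intervals that rely on a model for the instrument. They asked whether tractable intervals can also be doubly robust. We study this question for the additive selection model, where the outcome regression is a sparse linear term plus an unknown function of the treatment probability. Let the treatment model have at most $n^a$ nonzero coefficients, $0<a<1/2$, and the other models at most $n^{1/2}/\log p$. Let the mean potential outcomes be H\"older of order $r\in[0,1]$ in the latent selection variable. We construct conservative doubly robust intervals with length of order $n^{-1/2}$ for every $a$ and $r$. Among polynomial-time procedures, the best length exponent is $\min\{1/2,(1-a)(1+r)/2\}$. The lower bound assumes that continuous learning with errors is hard, which follows from the quantum hardness of worst-case lattice problems. Under this assumption the sparsity limit $n^{1/2}$ drops to $n^{r/(1+r)}$ when tractable root-$n$ intervals must be doubly robust. Nothing is lost at $r=1$, whereas at $r=0$ no positive power of $n$ is allowed.

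\section{Introduction}

An instrumental variable (IV) makes it possible to study a treatment whose uptake depends on unrecorded factors. Under monotonicity, the quantity it identifies is the local average treatment effect, or LATE (Angrist et al.~1996). If the instrument is as good as random only given covariates, then these must be adjusted for. One route is a model for the instrument, and another is a pair of models for the treatment and the outcome. Sun \& Tan (2020) obtained intervals of length $O_p(n^{-1/2})$ that rely on the first route alone. They require that the limits of their fitted coefficient vectors have $o(n^{1/2}/\log p)$ nonzero entries. Their paper ends by asking whether doubly robust intervals, valid when either route is correct, can be had with satisfactory theory and computing cost.

The answer depends on the outcome model. As their Remark 2 observes, the IV assumptions make the outcome regression depend on the treatment probability. Their simulations therefore add splines in the fitted probability, while their theory leaves such terms out. The omission is harmless when the outcome model is not relied upon. A doubly robust interval does rely on it, and these terms describe the unmeasured confounding that made an instrument necessary. We keep them by working with the additive selection model, which is widely used for marginal treatment effects (Heckman \& Vytlacil 2005; Brinch et al.~2017).

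In this article, we show that in this model the theoretical and computational parts of the question have different answers. Suppose that the treatment model has sparsity $n^a$ with $0<a<1/2$, and that the other sparsities are at most $n^{1/2}/\log p$. Suppose also that the selection functions are H\"older of order $r\in[0,1]$, where $r=0$ means only that they are bounded. Under the regularity conditions of Section~\ref{sec:models}, the best exponents $\varrho$ for an interval length $n^{-\varrho}$ are as follows.
\begin{center}
\begin{tabular}{lcc}\toprule
Coverage is required when & Any procedure & Polynomial time\\ \midrule
the instrument model is correct & $1/2$ & $1/2$\\
either route is correct & $1/2$ & $\min\{1/2,\,(1-a)(1+r)/2\}$\\ \bottomrule
\end{tabular}
\end{center}
Optimality of the last entry is conditional on a standard assumption from lattice cryptography. Everything else is unconditional. Smoothness of the selection functions is thus unnecessary for root-$n$ inference, but it is necessary for root-$n$ inference in polynomial time.

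The lower bound comes from an example in which the instrument propensity score and the outcome oscillate together along the treatment index. Their common phase is a function of the recorded covariates, so the instrument is valid. To a polynomial-time observer, however, the phase looks independent of the covariates, and the association it creates looks like a treatment effect.

\vspace{.1in}
{\bf Related work.}
Sun \& Tan (2020) build on Tan (2020). Root-$n$ inference from a single sparse model is due to Athey et al.~(2018) for the outcome model and to Wang \& Shah (2020) for the propensity score. The closest positive result is that of Liu et al.~(2023), whose double calibration combines the two and extends to the LATE. Their regression models have known, twice differentiable links. Our estimators borrow the auxiliary vector of Wang \& Shah, the order of calibration of Liu et al., and the idea of balancing a whole function class (Hirshberg \& Wager 2021). The added step is to balance all Lipschitz functions of all plausible treatment indices at once.

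Two-step estimators with a generated regressor are usually analyzed by expanding a smooth second-step function (Mammen et al.~2012; Hahn \& Ridder 2013). Cattaneo et al.~(2019) do this for marginal treatment effects with about $n^{1/2}$ first-step covariates. Our results quantify the smoothness that any tractable method needs in the present problem.

The closest negative result on inference that we know is that of Xie \& Huang (2026). They give low-degree bounds and a reduction from sparse canonical correlation analysis for linear functionals in sparse regression, at sparsity above $n^{1/2}/\log p$. The barrier here lies below that level. Rough confounders that defeat estimation go back to Robins \& Ritov (1997), where the obstacle is lack of information. Our hardness assumption is from Bruna et al.~(2021), and Song et al.~(2021) used it to show that a cosine of an unknown index is hard to learn. That result does not apply directly, because the treatment data reveal the index approximately. We remove this side information by Gaussian conditioning, a device also used for lattice problems with hints (Kim et al.~2023).

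\section{Background}

We observe $n$ independent copies of $O=(Y,D,Z,X)$, which consists of an outcome, a binary treatment, a binary instrument and covariates. Write $\pi^*(x)=P(Z=1|X=x)$ and $m^*_z(x)=P(D=1|Z=z,X=x)$.

\subsection{Structural assumptions and LATE}

We use the IV assumptions in their latent index form (Vytlacil 2002). There are potential outcomes $Y(0),Y(1)$ and a variable $U$, uniform on $[0,1]$ and independent of $(Z,X)$, such that $(Y(0),Y(1),U)$ is independent of $Z$ given $X$ and
\[
D=\one\{U\le m^*_Z(X)\},\qquad Y=Y(D),\qquad m^*_0(X)\le m^*_1(X).
\]
The LATE is $\theta=E\{Y(1)-Y(0)\,|\,m_0^*(X)<U\le m_1^*(X)\}$. For a response $W$, let $\psi_z(W)=E\{E(W|Z=z,X)\}$. Then
\begin{align}
\theta=\frac{\psi_1(Y)-\psi_0(Y)}{\psi_1(D)-\psi_0(D)},\qquad \psi_z(Y)=\psi_z(DY)+\psi_z((1-D)Y). \label{eq:late}
\end{align}

\subsection{Modeling assumptions}\label{sec:models}

Let $f=(1,f_1,\ldots,f_p)^\T$ be known functions of $X$, and let $\Pi(t)=(1+\me^{-t})^{-1}$. A vector is $k$-sparse if it has at most $k$ nonzero entries. Throughout, $B\ge20$ is a fixed known constant, and
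\[
n^{1/2}\le p\le n^B,\qquad s=n^{1/2}/\log p,\qquad 1\le k\le s,\qquad 0\le r\le1 .
\]

\begin{ass}\label{ass:basic}
The structural assumptions hold, and:
\begin{itemize}\addtolength{\itemsep}{-.08in}
\item[(i)] $|Y(d)|\le1$ for $d=0,1$, and $\max_j|f_j(X)|\le B$;
\item[(ii)] the eigenvalues of $E(ff^\T)$ lie in $[1/B,B]$;
\item[(iii)] $1/B\le\pi^*(X)\le1-1/B$ and $E\{m^*_1(X)-m^*_0(X)\}\ge1/B$.
\end{itemize}
\end{ass}

\begin{ass}[Instrument model]\label{ass:ps}
$\pi^*=\Pi(\gamma^{*\T}f)$ for an $s$-sparse vector $\gamma^*$.
\end{ass}

\begin{ass}[Treatment and outcome models]\label{ass:or}
For $z,d\in\{0,1\}$:
\begin{itemize}\addtolength{\itemsep}{-.08in}
\item[(i)] $m_z^*=\Pi(\alpha_z^{*\T}f)$, where $\alpha^*_z$ is $k$-sparse and $|\alpha_z^{*\T}f(X)|\le B$;
\item[(ii)] $E\{Y(d)|X,U\}=\beta_d^{*\T}f(X)+\mu_d(U)$, where $\beta_d^*$ is $s$-sparse with zero intercept and $|\beta_d^{*\T}f(X)|\le B$;
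\item[(iii)] the selection function $\mu_d$ satisfies $|\mu_d|\le B$ and $|\mu_d(u)-\mu_d(u')|\le2B|u-u'|^r$ for $u\ne u'$;
\item[(iv)] $E[\var\{b^\T f(X)\,|\,m^*_Z(X)\}]\ge\|b\|_2^2/B$ for every $b$ with zero intercept.
\end{itemize}
\end{ass}

Condition (iv) is the usual rank condition that separates the two terms of a selection model (Ahn \& Powell 1993). Let $\PS$ be the class of laws satisfying Assumptions \ref{ass:basic} and \ref{ass:ps}. Let $\OR=\OR(k,r)$ be the class satisfying Assumptions \ref{ass:basic} and \ref{ass:or}.

An interval $\mathcal I_n$ is {\em valid} over a class $\mathcal P$ if $\liminf_n\inf_{P\in\mathcal P}P(\theta\in\mathcal I_n)\ge.95$. It {\em has length $\rho_n$} over $\mathcal P$ if $\liminf_n\inf_{P\in\mathcal P}P(|\mathcal I_n|\le C\rho_n)\ge.95$ for some constant $C$. Model-assisted intervals are valid over $\PS$, and doubly robust intervals are valid over $\PS\cup\OR$.

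\begin{rem}[On the outcome model]
Assumption \ref{ass:or}(ii) gives
\begin{align}
E(Y|D=1,Z=z,X=x)=\beta_1^{*\T}f(x)+\frac1{m^*_z(x)}\int_0^{m_z^*(x)}\mu_1(u)\,\dif u. \label{eq:control}
\end{align}
The last term is the kind of function that the splines in specification (M2) of Sun \& Tan (2020) are meant to capture. Bounded outcomes make it Lipschitz in $m_z^*(x)$. The IV assumptions give no further smoothness, so any $r>0$ is an extra modeling assumption.
\end{rem}

\section{Methods and theory}

\subsection{Estimation by balanced weighting}\label{sec:methods}

We estimate separately the six quantities $\psi_z(W)$ with $W\in\{D,DY,(1-D)Y\}$. We describe the case $z=1$. For $z=0$, replace $(Z,\gamma^*,\alpha^*_1)$ by $(1-Z,-\gamma^*,\alpha^*_0)$. Put
\[
\lambda=(\log p/n)^{1/2},\qquad h=k^{1/2}\lambda,\qquad\text{so that } h^2\le s\lambda^2=n^{-1/2}.
\]
Write $[t]$ for $t$ truncated to $\mathcal T=[-B-1,B+1]$. Let $\mathcal K$ be the set of $2B$-Lipschitz functions $K:\bbR\to[-2B,2B]$ with $K(t)=K([t])$.

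Let $Q(x)=E(W|Z=1,X=x)$. Under Assumption \ref{ass:or},
\begin{align}
Q=F(t)\,y+K^*(t),\qquad t=\alpha_1^{*\T}f, \label{eq:Q}
\end{align}
where $F$ is known and $K^*\in\mathcal K$. For $t\in\mathcal T$ the ingredients are:
\begin{center}
\begin{tabular}{cccc}\toprule
$W$ & $F$ & $y$ & $K^*(t)$\\ \midrule
$D$ & $0$ & $0$ & $\Pi(t)$\\
$DY$ & $\Pi$ & $\beta_1^{*\T}f$ & $\int_0^{\Pi(t)}\mu_1(u)\,\dif u$\\
$(1-D)Y$ & $1-\Pi$ & $\beta_0^{*\T}f$ & $\int_{\Pi(t)}^1\mu_0(u)\,\dif u$\\ \bottomrule
\end{tabular}
\end{center}

Split the sample into three parts of size $\lfloor n/3\rfloor$. Let $\tilde E$ denote the average over the part in use, and let $A_0,\ldots,A_3$ be tuning constants.

On the first part, obtain $\hat\gamma$ and $\hat\alpha_z$ by minimizing the average logistic loss for $Z$, and for $D$ with weight $\one\{Z=z\}$, each plus $A_0\lambda$ times the $L_1$ norm. Set $\hat\eta=[\hat\gamma^\T f]$, $\hat\pi=\Pi(\hat\eta)$ and $\hat t=[\hat\alpha_1^\T f]$.

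On the second part, obtain $\hat\beta_d$ by minimizing
\begin{align}
\tilde E\left(\one\{D=d\}\{Y-b^\T f-\Lambda(\hat\alpha_Z^\T f)\}^2\right)+A_0\lambda\|b\|_1 \label{eq:beta}
\end{align}
over $\Lambda\in\mathcal K$ and $b$ with zero intercept. Let $\hat y$ be $0$, $[\hat\beta_1^\T f]$ or $[\hat\beta_0^\T f]$ according to $W$. Also compute $\hat c=\tilde E(Z\me^{-\hat\eta}Wf)$.

On the third part, choose a number $\nu_i\in[-2,2]$ for each observation so as to minimize $\|\tilde E\{(1-\hat\pi)\nu f\}-\hat c\|_\infty$. This uses only the covariates of the third part. Define
\[
\mathcal B(\Delta)=\{b:\lambda\|b\|_1+\tilde E(b^\T f)^2\le A_1\Delta\},\qquad
\langle g\rangle_w=\tilde E\{(Zw-1)g\},
\]
so that $\langle g\rangle_w$ is the imbalance in $g$ left by weights $w=(w_i)$. Let
\begin{align*}
I_0(w)={}&|\langle\nu\rangle_w|+|\langle F(\hat t)\hat y\rangle_w|+\sup_{K\in\mathcal K}|\langle K(\hat t)\rangle_w|\\
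&+(\log p)^{-1/2}\left\{\|\langle F(\hat t)f\rangle_w\|_\infty+\|\langle F'(\hat t)\hat yf\rangle_w\|_\infty\right\}.
\end{align*}
We consider three criteria, each with a tolerance $\rho_n$:
\begin{align*}
I_\MA(w)&=|\langle\nu\rangle_w|, &&\rho_n=n^{-1/2},\\
I_\DR(w)&=I_0(w)+\sup_{K\in\mathcal K,\,b\in\mathcal B(h^2)}|\langle K(\hat t+b^\T f)-K(\hat t)\rangle_w|, &&\rho_n=n^{-1/2},\\
I_\POL(w)&=I_0(w)+h^{1+r}\lambda^{-1}\max_l\|\langle\one\{\hat t\ge t_l\}f\rangle_w\|_\infty, &&\rho_n=n^{-1/2}+h^{1+r}.
\end{align*}
Here $t_l=-B-1+lh$, $l=0,1,\ldots$, runs through a grid in $\mathcal T$.

Given a criterion $I$, first minimize it over the weights that the instrument model makes plausible,
\[
\mathcal W=\{w_b=1+\me^{-\hat\eta}(1-b^\T f):\ b\in\mathcal B(n^{-1/2})\}.
\]
Keep the minimizer if its value is at most $A_2\rho_n$. Otherwise minimize $I$ over all weights with entries in $[1,B]$. Estimate $\psi_1(W)$ by $\tilde E(ZwW)$, and substitute the six estimates into (\ref{eq:late}) to obtain $\hat\theta$ (zero if the denominator vanishes). Report $\hat\theta\pm A_3\rho_n$. Call the three resulting intervals $\mathcal I_\MA$, $\mathcal I_\DR$ and $\mathcal I_\POL$.

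The intervals $\mathcal I_\MA$ and $\mathcal I_\POL$ can be computed in polynomial time. Each step is a convex program of polynomial size, because membership in $\mathcal K$ amounts to linear constraints on the values at the data points. The proofs tolerate an optimization error of $1/n$. In contrast, evaluating $I_\DR$ involves a nonconvex maximization over $(K,b)$.

The next proposition summarizes our results. Assumption \ref{ass:clwe} is the lattice assumption, stated in Section \ref{sec:theory}.

\begin{pro}\label{pro:main}
Fix $0<a<1/2$ and $0\le r\le1$, and let $k=\lfloor n^a\rfloor$. With suitable tuning constants, the following results hold.
\begin{itemize}\addtolength{\itemsep}{-.05in}
\item[(i)] $\mathcal I_\MA$ is valid with length $n^{-1/2}$ over $\PS$.
\item[(ii)] $\mathcal I_\DR$ is valid with length $n^{-1/2}$ over $\PS\cup\OR$. Over either class, no valid interval has length $o(n^{-1/2})$.
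\item[(iii)] $\mathcal I_\POL$ is valid with length $n^{-1/2}+(k\log p/n)^{(1+r)/2}$ over $\PS\cup\OR$.
\item[(iv)] Under Assumption \ref{ass:clwe}, if $\varrho>(1-a)(1+r)/2$, then no randomized polynomial-time interval is valid with length $n^{-\varrho}$ over $\OR$.
\end{itemize}
In particular, polynomial-time doubly robust intervals of length $n^{-1/2}$ exist if $a<r/(1+r)$. Under Assumption \ref{ass:clwe} they do not exist if $a>r/(1+r)$.
\end{pro}

\subsection{Theoretical analysis}\label{sec:theory}

We begin with an informal account. The difficult part of (\ref{eq:Q}) is $K^*(t)-K^*(\hat t)$, where the index error $t-\hat t$ has size $h$. The criterion $I_\POL$ balances the linear approximation to this difference and leaves a remainder of order $h^{1+r}$. The criterion $I_\DR$ balances every candidate for the difference itself. The candidates have size $h$ and, at the resolution needed, entropy of order $k\log p+n^{1/2}$. The true inverse probability weights therefore balance all of them to within
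\[
h\{(k\log p+n^{1/2})/n\}^{1/2}=O(n^{-1/2}).
\]

To see why the remainder $h^{1+r}$ is a real obstacle, write $\mathsf c(x)=\cos(2\pi x)$ and suppose that
\begin{align}
\pi^*(X)=\tfrac12+\tfrac14\mathsf c(\omega t),\qquad E(Y|D=1,Z=1,X)=\kappa\{\mathsf c(\omega t)-\tfrac14\}. \label{eq:example}
\end{align}
The H\"older condition permits $\kappa$ of order $\omega^{-1-r}$, and then $\theta$ is of order $-\kappa$. If $\omega$ is somewhat larger than $1/h$, the treatment data do not determine the phase $\omega t$ modulo 1. Now replace this phase by an unobserved uniform variable. The instrument becomes completely randomized, the outcome mean becomes zero, and $\theta=0$. Telling the two situations apart is an instance of the following problem.

In {\em continuous learning with errors}, written CLWE$(\ell,n)$, one observes $n$ pairs $(g_i,u_i)$ with the $g_i$ independent $\N(0,I_\ell)$. In the uniform case the $u_i$ are independent and uniform on $[0,1)$, independently of the $g_i$. In the planted case
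\[
u_i=2\ell^{1/2}v^\T g_i+e_i\pmod 1,
\]
where $v$ is a hidden, uniformly distributed unit vector and the $e_i$ are independent $\N(0,n^{-2})$.

\begin{ass}\label{ass:clwe}
There is no positive integer $j$ for which a randomized polynomial-time test for {\rm CLWE}$(\ell,\ell^j)$ has error probabilities summing to at most $1/2$ for all large $\ell$.
\end{ass}

Bruna et al.~(2021) proved that such a test would yield polynomial-time quantum algorithms for the worst-case lattice problems GapSVP and SIVP with polynomial approximation factors. They scale Gaussians to have density proportional to $\exp(-\pi\|x\|^2)$. In that scaling their theorem requires a frequency of at least $2\ell^{1/2}$, a noise parameter in $(0,1)$, and a polynomially bounded ratio of the two. Our frequency is $2(2\pi\ell)^{1/2}$ and our noise parameter is $(2\pi)^{1/2}/n$. Gupte et al.~(2022) relate the problem to ordinary learning with errors by a classical reduction.

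As in that literature, algorithms read real inputs to polynomially many digits, and arithmetic and Gaussian sampling are treated as exact. The quantities $p$, $k$ and $r$ are supplied to the algorithms.

\begin{thm}\label{thm:upper}
Let $A_0,\ldots,A_3$ be sufficiently large constants, chosen in this order and depending only on $B$. Then $\mathcal I_\MA$ is valid over $\PS$, and both $\mathcal I_\DR$ and $\mathcal I_\POL$ are valid over $\PS\cup\OR(k,r)$.
\end{thm}

For the lower bound, let $\mathcal P_0$ consist of the laws in $\OR$ under which $\pi^*=1/2$ and $Y(0),Y(1)$ are fair signs independent of $(U,Z,X)$. At these laws all three working models of Sun \& Tan (2020), with a linear outcome model, are correct.

\begin{thm}\label{thm:lower}
Let $\ell\to\infty$ with $\ell\log^2n=o(k)$. Suppose that an interval is valid over $\OR(k,r)$ and has length $\rho_n$ over $\mathcal P_0$, where
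\[
\rho_n=o\left\{\left(\frac{k}{n\,\ell^3\log^2n}\right)^{(1+r)/2}\right\}.
\]
Then there is a test for {\rm CLWE}$(\ell,n)$ whose error probabilities sum to at most $.15+o(1)$. The test computes the interval once and otherwise runs in time polynomial in $n$.
\end{thm}

Theorem \ref{thm:upper} gives the positive statements of Proposition \ref{pro:main}. For part (iv), apply Theorem \ref{thm:lower} along $n=\ell^j$, with $j$ so large that $1/j<a$ and $\varrho>(1-a+3/j)(1+r)/2$. For the last statement of part (ii), start from a law in $\mathcal P_0$ and change the mean of the sign $Y(1)$ to $n^{-1/2}/4$. Both laws lie in $\PS\cap\OR$, and their LATEs differ by $n^{-1/2}/4$. By Pinsker's inequality the two samples are within $1/4$ in total variation. A valid interval of length $o(n^{-1/2})$ would thus miss the second LATE with probability at least $.65-o(1)$ under the second law, a contradiction.

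\begin{rem}[On where the cost is paid]
Theorem \ref{thm:lower} constrains the length only on $\mathcal P_0$. Under Assumption \ref{ass:clwe}, a tractable doubly robust interval must therefore be long even at some laws where the instrument is completely randomized and the outcome is noise. The example uses at most $k$ regressors, in known positions, so variable selection plays no role. When $r=0$ the bound is $(k/n)^{1/2}$ up to an arbitrarily small power of $n$. This is the error of the treatment fit itself, so no tractable debiasing improves on it by a polynomial factor.
\end{rem}

\begin{rem}[On spline specifications]\label{rem:spline}
For $r=0$, Proposition \ref{pro:main}(iv) remains true if the last term of (\ref{eq:control}) is restricted to be a linear spline in $m_z^*(x)$ with $\lfloor n^{1/2}/\log^2n\rfloor$ equally spaced knots. The regression models are then parametric, with the kind of spline terms used in (M2). In the example they have $o(n^{1/2}/\log p)$ nonzero coefficients in total. The proof is at the end of the Supplement.
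\end{rem}

\begin{rem}[On asymmetry between the two routes]
Remarks 6 and 7 of Sun \& Tan (2020) favor the instrument model for convenience and because it avoids extrapolation. Proposition \ref{pro:main} adds a reason that applies even under strict overlap. Selection on $U$ puts an unknown function of an estimated index into the outcome regression, and puts none into the instrument propensity score.
\end{rem}

\section{Conclusion}

In the additive selection model, root-$n$ model-assisted inference for the LATE can be made doubly robust without tightening the sparsity condition. Under Assumption \ref{ass:clwe}, doing so in polynomial time lowers the admissible exponent of treatment sparsity from $1/2$ to $r/(1+r)$. This is a worst-case statement about selection functions that are rougher than Lipschitz, and it does not cover outcome models with a known smooth link and prespecified regressors. Our intervals are conservative and use $B$, and $\mathcal I_\POL$ also uses $k$ and $r$. We have not treated exact asymptotic coverage, adaptation to these quantities, or the boundary case $a=r/(1+r)$.

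\vspace{.3in}
\centerline{\bf\Large References}
\begin{description}\addtolength{\itemsep}{-.1in}
\item Ahn, H. and Powell, J.L. (1993) Semiparametric estimation of censored selection models with a nonparametric selection mechanism, {\em Journal of Econometrics}, 58, 3--29.
\item Angrist, J.D., Imbens, G.W. and Rubin, D.B. (1996) Identification of causal effects using instrumental variables, {\em Journal of the American Statistical Association}, 91, 444--455.
\item Athey, S., Imbens, G.W. and Wager, S. (2018) Approximate residual balancing: Debiased inference of average treatment effects in high dimensions, {\em Journal of the Royal Statistical Society}, Ser.~B, 80, 597--623.
\item Boucheron, S., Lugosi, G. and Massart, P. (2013) {\em Concentration Inequalities}, Oxford University Press.
\item Brinch, C.N., Mogstad, M. and Wiswall, M. (2017) Beyond LATE with a discrete instrument, {\em Journal of Political Economy}, 125, 985--1039.
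\item Bruna, J., Regev, O., Song, M.J. and Tang, Y. (2021) Continuous LWE, {\em Proceedings of STOC 2021}.
\item Cattaneo, M.D., Jansson, M. and Ma, X. (2019) Two-step estimation and inference with possibly many included covariates, {\em Review of Economic Studies}, 86, 1095--1122.
\item Gupte, A., Vafa, N. and Vaikuntanathan, V. (2022) Continuous LWE is as hard as LWE \& applications to learning Gaussian mixtures, {\em Proceedings of FOCS 2022}.
\item Hahn, J. and Ridder, G. (2013) Asymptotic variance of semiparametric estimators with generated regressors, {\em Econometrica}, 81, 315--340.
\item Heckman, J.J. and Vytlacil, E. (2005) Structural equations, treatment effects, and econometric policy evaluation, {\em Econometrica}, 73, 669--738.
\item Hirshberg, D.A. and Wager, S. (2021) Augmented minimax linear estimation, {\em Annals of Statistics}, 49, 3206--3227.
\item Kim, D., Lee, D., Seo, J. and Song, Y. (2023) Toward practical lattice-based proof of knowledge from Hint-MLWE, {\em Proceedings of CRYPTO 2023}.
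\item Ledoux, M. and Talagrand, M. (1991) {\em Probability in Banach Spaces}, Springer.
\item Liu, L., Wang, X. and Wang, Y. (2023) Root-$n$ consistent semiparametric learning with high-dimensional nuisance parameters under minimal sparsity, arXiv:2305.04174.
\item Mammen, E., Rothe, C. and Schienle, M. (2012) Nonparametric regression with nonparametrically generated covariates, {\em Annals of Statistics}, 40, 1132--1170.
\item Robins, J.M. and Ritov, Y. (1997) Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models, {\em Statistics in Medicine}, 16, 285--319.
\item Song, M.J., Zadik, I. and Bruna, J. (2021) On the cryptographic hardness of learning single periodic neurons, {\em Advances in Neural Information Processing Systems}, 34.
\item Sun, B. and Tan, Z. (2020) High-dimensional model-assisted inference for local average treatment effects with instrumental variables, arXiv:2009.09286.
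\item Tan, Z. (2020) Model-assisted inference for treatment effects using regularized calibrated estimation with high-dimensional data, {\em Annals of Statistics}, 48, 811--837.
\item van de Geer, S. (2008) High-dimensional generalized linear models and the lasso, {\em Annals of Statistics}, 36, 614--645.
\item Vytlacil, E. (2002) Independence, monotonicity, and latent index models: An equivalence result, {\em Econometrica}, 70, 331--341.
\item Wang, Y. and Shah, R.D. (2020) Debiased inverse propensity score weighting for estimation of average treatment effects with high-dimensional confounders, arXiv:2011.08661.
\item Xie, J. and Huang, D. (2026) Linear functional testing with general loadings in sparse regression: Separation rates and computational barriers, arXiv:2605.21360.
\end{description}

\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
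\renewcommand{\thesection}{\Roman{section}}

\begin{center}{\Large Supplementary Material}\end{center}

\section{Technical details}

Fix a small $\epsilon>0$. A statement holds {\em with high confidence} if it has probability at least $1-\epsilon$ for all large $n$, uniformly over the class in question. Constants $c,C>0$ may depend on $B$, on $\epsilon$ and on tuning constants already chosen. The proof of Theorem \ref{thm:upper} uses a fixed number of such statements, so $\epsilon$ can be chosen to make the total failure probability less than $.05$.

\subsection{Probability lemmas}

We use two standard inequalities. The contraction inequality (Ledoux \& Talagrand 1991, Theorem 4.12) concerns independent fair signs $\varepsilon_i$ and 1-Lipschitz functions $\phi_i$ with $\phi_i(0)=0$. It states that $E\sup_{x\in S}|\sum_i\varepsilon_i\phi_i(x_i)|\le2E\sup_{x\in S}|\sum_i\varepsilon_ix_i|$ for any bounded set $S$. The convex concentration inequality (Boucheron et al.~2013, Theorem 6.10) states that a convex 1-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by more than $x$ with probability at most $\me^{-x^2/2}$.

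\begin{lem}\label{lem:prob}
Regard the covariates and the values $\hat t_i$ as fixed. Let $e_i$ be independent, with mean zero and $|e_i|\le C$. Then:
\begin{itemize}\addtolength{\itemsep}{-.05in}
\item[(a)] for $N$ fixed vectors $g$ with entries bounded by $C$, $E\max_g|\tilde E(eg)|\le C\{\log(2N)/n\}^{1/2}$;
\item[(b)] for $C$-Lipschitz $\phi_i$ with $\phi_i(0)=0$, $E\sup_{\|b\|_1\le R}|\tilde E\{e\,\phi(b^\T f)\}|\le CR\lambda$;
\item[(c)] $E\sup_{K\in\mathcal K}|\tilde E\{eK(\hat t)\}|\le Cn^{-1/2}$;
\item[(d)] $E\sup_{K\in\mathcal K,\,b\in\mathcal B(h^2)}|\tilde E(e\{K(\hat t+b^\T f)-K(\hat t)\})|\le Cn^{-1/2}$.
\end{itemize}
\end{lem}

\begin{prf}
Part (a) is the maximal inequality for sub-gaussian variables. Part (b) follows from symmetrization, contraction and (a). For (c), write $K(\hat t)=K(-B-1)+\int_{\mathcal T}K'(x)\one\{\hat t>x\}\,\dif x$. The supremum is at most $2B|\tilde Ee|+2B\int_{\mathcal T}|\tilde E(e\one\{\hat t>x\})|\,\dif x$, and each average has mean absolute value at most $Cn^{-1/2}$.

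For (d), let $S_K$ be the supremum over $b$ with $K$ fixed. Vectors in $\mathcal B(h^2)$ satisfy $\|b\|_1\le A_1h^2/\lambda$, so (b) gives $ES_K\le Ch^2$. They also satisfy $\tilde E(b^\T f)^2\le A_1h^2$, so $S_K$ is a convex function of $(e_i)$ with Lipschitz constant $Chn^{-1/2}$.

The class $\mathcal K$ has an $n^{-1/2}$-net $\mathcal K_0\subset\mathcal K$ in the supremum norm with $\log|\mathcal K_0|\le Cn^{1/2}$. Indeed, after rounding arguments and values to grids of spacing $cn^{-1/2}$, each increment has a bounded number of possibilities. Convex concentration and a union bound over $\mathcal K_0$ now give
\[
E\sup_{K\in\mathcal K}S_K\le Cn^{-1/2}+Ch^2+Chn^{-1/2}n^{1/4}.
\]
This is at most $Cn^{-1/2}$ because $h\le n^{-1/4}$.
\end{prf}

\begin{lem}\label{lem:oracle}
Under Assumption \ref{ass:basic}, each of the three criteria satisfies $I(1/\pi^*)\le C\rho_n$ with high confidence.
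\end{lem}

\begin{prf}
Condition on the first two parts and on the covariates of the third. This fixes $\nu$, $\hat t$, $\hat y$ and $\mathcal B(h^2)$, and the first three are bounded whether or not any model is correct. Apply Lemma \ref{lem:prob} with $e_i=Z_i/\pi^*(X_i)-1$ to each term of the criterion. The maxima involve at most $Cpn^{1/2}\le Cp^2$ vectors, so their means are at most $C\lambda$. Hence $E\,I(1/\pi^*)\le C\rho_n$, and Markov's inequality applies.
\end{prf}

\subsection{Proof of Theorem \ref{thm:upper}}

The first lemma concerns the preliminary fits and follows the convexity argument of van de Geer (2008). The other two bound the imbalance in $Q$ under each model.

\begin{lem}\label{lem:pilot}
For large enough $A_0$ and $A_1$, the following hold with high confidence. Over $\PS$, $\gamma^*-\hat\gamma\in\mathcal B(n^{-1/2})$. Over $\OR$, $\alpha_z^*-\hat\alpha_z\in\mathcal B(h^2)$ and $\beta^*_d-\hat\beta_d\in\mathcal B(n^{-1/2})$.
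\end{lem}

\begin{prf}
Let $\Delta=h^2$ for a treatment fit and $\Delta=n^{-1/2}$ otherwise. In each case the true vector $b^*$ is $(\Delta/\lambda^2)$-sparse. We show, first for the logistic fits and then for (\ref{eq:beta}), that the estimate $\hat b$ satisfies
\begin{align}
\lambda\|\hat b-b^*\|_1+\|\hat b-b^*\|_2^2\le C\Delta \label{eq:pilot}
\end{align}
with high confidence. The lemma then follows from Assumption \ref{ass:basic}(ii) and Markov's inequality on the third part.

Let $R=M\Delta/\lambda$ for a constant $M$, so that $R\le M(\log p)^{-1/2}\to0$. Write $\delta=b-b^*$. We need two facts, uniformly over $\|\delta\|_1\le R$ and, for (\ref{eq:beta}), over $\Lambda\in\mathcal K$.
\begin{itemize}\addtolength{\itemsep}{-.05in}
\item[(1)] The expected loss exceeds its value at the true parameter by at least $c\|\delta\|_2^2-C\Delta$.
\item[(2)] With high confidence, this excess differs from its sample version by at most $C_1R\lambda+C\Delta$.
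\end{itemize}
None of these constants depends on $M$, and $C_1$ does not depend on $A_0$.

For a logistic fit, the linear predictors are bounded on this set. Fact (1) follows from the curvature of the loss and Assumption \ref{ass:basic}(ii)--(iii). Fact (2) follows from symmetrization, Lemma \ref{lem:prob}(b) and Markov's inequality.

For (\ref{eq:beta}), condition on the first part, and put $T=\alpha_Z^{*\T}f$ and $\hat T=\hat\alpha_Z^\T f$. By (\ref{eq:pilot}) for the treatment fits, $E(\hat T-T)^2\le Ch^2\le C\Delta$. Equation (\ref{eq:control}) and its analogue for $d=0$ give $E(Y|D=d,Z,X)=b^{*\T}f+\Lambda^*(T)$ with $\Lambda^*\in\mathcal K$. For example, when $d=1$ we have $|\Lambda^*|\le B$ and $\Lambda^{*\prime}=(1-\Pi)(\mu_1\circ\Pi-\Lambda^*)$ almost everywhere on $\mathcal T$. The excess expected loss of $(b,\Lambda)$ over $(b^*,\Lambda^*)$ equals
\[
E\left(\one\{D=d\}\{\delta^\T f+\Lambda(\hat T)-\Lambda^*(T)\}^2\right)-E\left(\one\{D=d\}\{\Lambda^*(\hat T)-\Lambda^*(T)\}^2\right).
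\]
Since $P(D=d|Z,X)\ge\Pi(-B)$ and both functions are Lipschitz, this is at least $cE\{\delta^\T f+(\Lambda-\Lambda^*)(T)\}^2-C\Delta$. Assumption \ref{ass:or}(iv) gives (1). The squared loss is Lipschitz on the bounded range involved. Symmetrization, contraction and Lemma \ref{lem:prob}(b)--(c) therefore give (2).

Now move along the segment from the true parameter to the estimate, moving $\Lambda$ as well when it is present. Stop at the estimate or where $\|\delta\|_1=R$, whichever comes first. By convexity, the penalized objective there is at most its value at the true parameter, up to an optimization error $1/n\le\Delta$. Sparsity gives $\lambda(\|b^*\|_1-\|b\|_1)\le2\Delta^{1/2}\|\delta\|_2-\lambda\|\delta\|_1$. Combining this with (1) and (2),
\[
c\|\delta\|_2^2+A_0\lambda\|\delta\|_1\le C_1R\lambda+C\Delta+2A_0\Delta^{1/2}\|\delta\|_2,
\]
and hence
\[
(c/2)\|\delta\|_2^2+A_0\lambda\|\delta\|_1\le C_1R\lambda+(C+2A_0^2/c)\Delta .
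\]
Take $A_0\ge4C_1$, and then $M$ so large that the right side is at most $A_0\lambda R/2$. Then $\|\delta\|_1\le R/2$, so the stopping point is the estimate itself, and (\ref{eq:pilot}) follows.
\end{prf}

If $b\in\mathcal B(n^{-1/2})$, then $|b^\T f|\le BA_1(\log p)^{-1/2}\to0$. This has two consequences. All weights considered by the procedure are bounded by a constant. Also, on the events of Lemma \ref{lem:pilot}, truncation has no effect on the fits of a correct model.

\begin{lem}\label{lem:or}
Let $I$ be $I_\DR$ or $I_\POL$. Over $\OR$, with high confidence, $|\langle Q\rangle_w|\le C\{I(w)+\rho_n\}$ for all weights $w$ considered by the procedure.
\end{lem}

\begin{prf}
Work on the event of Lemma \ref{lem:pilot}. Then $t-\hat t=b^\T f$ with $b\in\mathcal B(h^2)$, and $y-\hat y=b'^\T f$ with $b'\in\mathcal B(n^{-1/2})$. A Taylor expansion gives
\[
F(t)y=F(\hat t)\hat y+F'(\hat t)\hat y\,b^\T f+F(\hat t)\,b'^\T f+O\{(b^\T f)^2+(b'^\T f)^2\}.
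\]
Both $\|b\|_1$ and $\|b'\|_1$ are at most $A_1(\log p)^{-1/2}$. It follows that
\[
|\langle F(t)y\rangle_w|+|\langle K^*(\hat t)\rangle_w|\le C\{I_0(w)+n^{-1/2}\}.
\]
By (\ref{eq:Q}), it remains to bound $|\langle K^*(t)-K^*(\hat t)\rangle_w|$. This is at most $I_\DR(w)$ by definition.

For $I_\POL$, note that on $\mathcal T$ the function $K^*$ is an integral of $\dot K$, where $\dot K$ is $\Pi'$, $(\mu_1\circ\Pi)\Pi'$ or $-(\mu_0\circ\Pi)\Pi'$. In each case $|\dot K|\le C$ and $|\dot K(x)-\dot K(x')|\le C|x-x'|^r$. Let $\bar t$ be the largest grid point not exceeding $\hat t$. Telescoping gives
\[
\dot K(\bar t)=\sum_lc_l\one\{\hat t\ge t_l\},\qquad \sum_l|c_l|\le C+Ch^{-1}h^r\le Ch^{r-1}.
\]
Since $\|b\|_1\le A_1h^2/\lambda$, we obtain $|\langle\dot K(\bar t)\,b^\T f\rangle_w|\le CI_\POL(w)$. The remainder satisfies
\[
|K^*(t)-K^*(\hat t)-\dot K(\bar t)\,b^\T f|=\left|\int_{\hat t}^t\{\dot K(x)-\dot K(\bar t)\}\,\dif x\right|\le C(|b^\T f|+h)^{1+r}.
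\]
Its average is at most $Ch^{1+r}$ by Jensen's inequality, because $\tilde E(b^\T f)^2\le A_1h^2$.
\end{prf}

\begin{lem}\label{lem:ps}
Let $A_2$ be large enough. Over $\PS$, with high confidence, $\min_{w\in\mathcal W}I(w)\le A_2\rho_n$ for each criterion, and $|\langle Q\rangle_w|\le|\langle\nu\rangle_w|+Cn^{-1/2}$ for all $w\in\mathcal W$.
\end{lem}

\begin{prf}
Put $b^*=\gamma^*-\hat\gamma$ and work on the event $b^*\in\mathcal B(n^{-1/2})$. Since $1/\pi^*=1+\me^{-\hat\eta}\me^{-b^{*\T}f}$,
\begin{align}
\tilde E|w_{b^*}-1/\pi^*|\le C\tilde E(b^{*\T}f)^2\le Cn^{-1/2}. \label{eq:lin}
\end{align}
Replacing $1/\pi^*$ by $w_{b^*}$ thus changes $I_\MA$ and $I_\DR$ by at most $Cn^{-1/2}$. It changes $I_\POL$ by at most $C(1+h^{1+r}/\lambda)n^{-1/2}\le C\rho_n$. The first claim follows from Lemma \ref{lem:oracle}.

Given the first part, $\hat c$ and the third-part average $\tilde E(\pi^*\me^{-\hat\eta}Qf)$ are averages of bounded independent vectors with the same mean. They differ by at most $C\lambda$ in each coordinate with high confidence. The values $Q\pi^*/\hat\pi$ lie in $[-2,2]$ for large $n$, so they are a candidate for $\nu$. Using $1-\hat\pi=\hat\pi\me^{-\hat\eta}$ and the definition of $\nu$, we get
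\begin{align}
\|\tilde E\{\me^{-\hat\eta}(\pi^*Q-\hat\pi\nu)f\}\|_\infty\le C\lambda. \label{eq:nu}
\end{align}
For $w=w_b\in\mathcal W$, write
\[
\langle Q-\nu\rangle_w=\langle Q-\nu\rangle_{1/\pi^*}+\tilde E\{Z(w_{b^*}-1/\pi^*)(Q-\nu)\}-(b-b^*)^\T\tilde E\{\me^{-\hat\eta}Z(Q-\nu)f\}.
\]
The vector $\nu$ does not use the instruments of the third part. The first term is therefore at most $Cn^{-1/2}$ in absolute value with high confidence, by Lemma \ref{lem:prob}(a). So is the second, by (\ref{eq:lin}). In the third, substitute
\[
Z(Q-\nu)=(Z-\pi^*)(Q-\nu)+(\pi^*Q-\hat\pi\nu)+(\hat\pi-\pi^*)\nu .
\]
By Lemma \ref{lem:prob}(a) and (\ref{eq:nu}), the first two pieces contribute at most $C\lambda\|b-b^*\|_1\le Cn^{-1/2}$. The last contributes at most $C\tilde E\{|b^{*\T}f|\,|(b-b^*)^\T f|\}\le Cn^{-1/2}$, by the Cauchy--Schwarz inequality.
\end{prf}

To finish, let $w$ be the selected weights. Over $\PS$, Lemma \ref{lem:ps} shows that with high confidence $w\in\mathcal W$ and $|\langle Q\rangle_w|\le C\rho_n$. Over $\OR$, we have $I(w)\le\max\{A_2\rho_n,I(1/\pi^*)\}$, because $1/\pi^*$ has entries in $[1,B]$. For $I_\DR$ and $I_\POL$, Lemmas \ref{lem:oracle} and \ref{lem:or} then give the same bound on $|\langle Q\rangle_w|$. Finally,
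\[
\tilde E(ZwW)-\psi_1(W)=\langle Q\rangle_w+\tilde E\{Zw(W-Q)\}+(\tilde EQ-EQ).
\]
The weights are bounded and do not use $(D,Y)$ from the third part. The last two terms therefore have mean zero and variance at most $C/n$. All six estimates are thus within $C\rho_n$ of their targets with high confidence. Since $\rho_n\to0$ and the denominator of (\ref{eq:late}) is at least $1/B$, we get $|\hat\theta-\theta|\le A_3\rho_n$ for large enough $A_3$. This proves Theorem \ref{thm:upper}.

\subsection{Proof of Theorem \ref{thm:lower}}

We first define two families of laws and check that they lie in the model. We then turn a CLWE instance into a sample from one family or the other. Set
\[
J=2\lceil\log^2n\rceil,\quad q=\left\lfloor\frac{k-2}J\right\rfloor,\quad \tau^2=\frac1{n\ell^2},\quad \sigma^2=\frac1{\tau^{-2}+n/4},\quad \omega^2=\frac{16\ell}{\sigma^2q},\quad \kappa=c_0\,\omega^{-1-r},
\]
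where $c_0>0$ is a small absolute constant. For large $n$ we have $q>\ell$, and $\omega^2$ is of order $n\ell^3\log^2n/k$. Hence $\omega\to\infty$ and $\rho_n=o(\kappa)$.

For $\delta\in\bbR^q$, generate one observation as follows. Draw $X_0$ uniformly from $[-1,1]$. Let $\xi=1/2$ with probability $\Pi(X_0)$ and $\xi=-1/2$ otherwise. Draw $V\sim\N(\xi\delta,I_q)$ given $(X_0,\xi)$. By Bayes' rule,
\begin{align}
P(\xi=1/2\,|\,X_0,V)=\Pi(t),\qquad t=X_0+\delta^\T V. \label{eq:lda}
\end{align}
To obtain bounded regressors, spread each $V_j$ over $J$ covariates
\[
X_{jl}=J^{-1/2}V_j+\varepsilon_{jl},\qquad l=1,\ldots,J,
\]
where $(\varepsilon_{j1},\ldots,\varepsilon_{jJ})$ is an independent, uniformly chosen sign vector with sum zero. Then $V_j=J^{-1/2}\sum_lX_{jl}$. The vector $X\in\bbR^p$ consists of $X_0$, the $X_{jl}$, and independent fair signs in the remaining positions. Take $f=(1,X^\T)^\T$.

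Given these variables and a phase $\Phi$, generate $(Z,D,Y)$ by the following rule.
\begin{itemize}
\item[(R)] Let $Z=1$ with probability $\frac12+\frac14\mathsf c(\Phi)$. If $Z=1$, set $D=\xi+\frac12$. If $Z=0$, let $D=1$ with probability $1/10$. Let $Y\in\{-1,1\}$ have mean $ZD\kappa\{\mathsf c(\Phi)-\frac14\}$.
\end{itemize}
Let $\tilde P_{1,\delta}$ be the law of $O$ when $\Phi=\omega t$. Let $\tilde P_{0,\delta}$ be its law when $\Phi$ is independent and uniform on $[0,1)$. Let $P_{1,\delta}$ and $P_{0,\delta}$ be these laws conditioned on the event
\[
\mathcal G=\{\max_j|V_j|\le J^{1/2},\ |\delta^\T V|\le1\},
\]
which is determined by $X$. Call $\delta$ {\em small} if $\|\delta\|_2\le n^{-1/4}$. For small $\delta$, Gaussian tail bounds show that the probability of $\mathcal G^c$ is uniformly smaller than any negative power of $n$. A draw from $\N(0,\tau^2I_q)$ is small with probability tending to one, because $q\tau^2=o(n^{-1/2})$.

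\begin{lem}\label{lem:member}
For large $n$ and uniformly over small $\delta$, $P_{0,\delta}$ is the observed-data law of a member of $\mathcal P_0$, with $\theta=0$. Likewise $P_{1,\delta}$ is that of a member of $\OR(k,r)$, with $\theta=-\{5/16+o(1)\}\kappa$.
\end{lem}

\begin{prf}
Under both laws $Z$ is independent of $\xi$ given $X$. By (\ref{eq:lda}), $m_1^*=\Pi(t)$ and $m_0^*=1/10$. These are logistic models with at most $qJ+1\le k$ nonzero coefficients. On $\mathcal G$ we have $|t|\le2$ and $|f_j|\le2$. Thus $m_1^*\ge\Pi(-2)>m_0^*$, and $E(m_1^*-m_0^*)=2/5+o(1)$. Also $1/4\le\pi^*\le3/4$.

Before conditioning on $\mathcal G$, the vector $X$ has mean zero, and given $\xi$ its blocks are independent. The conditional density of $X_0$ is $\Pi(\pm x)$ on $[-1,1]$, so its conditional variance is at least $1/3-1/36$. Each block $(X_{jl})_l$ has conditional covariance with eigenvalues $1$ and $J/(J-1)$. Since $\|E(X|\xi)\|_2\le1$, the eigenvalues of $\var(X)$ lie in $[.3,3]$. Conditioning on $\mathcal G$ changes the mean and covariance by $o(1)$ in norm, because $p\le n^B$. This gives Assumption \ref{ass:basic}(ii). As $m_Z^*(X)$ is constant on $\{Z=0\}$, for $b$ with zero intercept we have
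\[
E[\var\{b^\T f\,|\,m_Z^*(X)\}]\ge\min_{x\in\bbR}E\{(1-Z)(b^\T f-x)^2\}\ge\var(b^\T f)/4\ge\|b\|_2^2/20 .
\]
This gives Assumption \ref{ass:or}(iv).

Under $P_{0,\delta}$, averaging over the phase gives $\pi^*=1/2$ and $E\{\mathsf c(\Phi)|Z=1,D,X\}=1/4$. So $Y$ is a fair sign independent of $(D,Z,X)$, which proves the first claim.

For $P_{1,\delta}$, fix a smooth function $\chi$ that equals one on $[\Pi(-2),\Pi(2)]$ and has compact support in $(.1,.9)$. Define
\[
H(u)=\kappa\,u\,\chi(u)\left\{\mathsf c\big(\omega\,\Pi^{-1}(u)\big)-\tfrac14\right\},\qquad \mu_1=H'.
\]
Then $|H'|\le C\kappa\omega$ and $|H''|\le C\kappa\omega^2$, so that
\[
|\mu_1(u)-\mu_1(u')|\le C\kappa\omega\min(1,\omega|u-u'|)\le Cc_0|u-u'|^r .
\]
For small $c_0$, Assumption \ref{ass:or}(iii) holds and $|\mu_1|\le1$. Keep the law of $(Z,X)$ and draw an independent uniform $U$. Let $Y(1)$ be a sign with mean $\mu_1(U)$ given $(U,Z,X)$, and let $Y(0)$ be an independent fair sign. This structural model has $\beta_0^*=\beta_1^*=0$ and $\mu_0=0$. It gives $E(Y|D=1,Z=z,X)=H(m_z^*)/m_z^*$, which is zero for $z=0$ and agrees with (\ref{eq:example}) for $z=1$. Since $Y$ is binary, its observed-data law is $P_{1,\delta}$.

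The numerator of (\ref{eq:late}) is $EH(m_1^*)=\kappa[E\{\Pi(t)\mathsf c(\omega t)\}-E\Pi(t)/4]$. Up to an error $o(1)$, both expectations can be computed before conditioning on $\mathcal G$. There $E\Pi(t)=1/2$ and $E\{\Pi(t)\mathsf c(\omega t)\}=E\{\mathsf c(\omega t)|\xi=1/2\}/2$. Given $\xi=1/2$, $X_0$ is independent of $V$ with density $\Pi$ on $[-1,1]$. Integration by parts in $X_0$ shows that the last expectation is $O(1/\omega)$. The numerator is thus $-\{1/8+o(1)\}\kappa$, and the denominator is $2/5+o(1)$.
\end{prf}

The reduction cannot see $\delta$, yet it must produce treatment data that are informative about $\delta$. It therefore generates those data first, from a decoy coefficient. The hidden vector of the CLWE instance then serves as the noise in a draw from the posterior distribution.

\begin{lem}\label{lem:reduce}
There is a randomized polynomial-time map from {\rm CLWE}$(\ell,n)$ instances to samples $(O_1,\ldots,O_n)$ with the following property. Its output is within $o(1)$ in total variation of the mixture of $P_{0,\delta}^{\,n}$ in the uniform case, and of the mixture of $P_{1,\delta}^{\,n}$ in the planted case, where $\delta\sim\N(0,\tau^2I_q)$.
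\end{lem}

\begin{prf}
{\em Step 1: make the hidden vector Gaussian.} Draw $L$ distributed as $\omega\sigma$ times the square root of a $\chi^2_q$ variable. Since $\omega^2\sigma^2q=16\ell$, the event $L^2<4\ell$ has probability $o(1)$. Return an arbitrary sample on this event, which costs $o(1)$ in total variation. Otherwise draw $g_i'\sim\N(0,I_{q-\ell})$ and a uniformly distributed $q\times q$ orthogonal matrix $\Gamma$, all independently. Set
\[
G_i=\Gamma\begin{pmatrix}g_i\\ g_i'\end{pmatrix},\qquad \varphi_i=u_i+(L^2-4\ell)^{1/2}g'_{i1}\pmod1 .
\]
The $G_i$ are independent $\N(0,I_q)$ given $(\Gamma,L,v)$. In the uniform case the $\varphi_i$ remain independent and uniform. In the planted case
\begin{align}
\varphi_i=\omega\,\delta'^\T G_i+e_i\pmod1,\qquad \delta'=\omega^{-1}\Gamma\big(2\ell^{1/2}v^\T,(L^2-4\ell)^{1/2},0,\ldots,0\big)^\T. \label{eq:secret}
\end{align}
The vector $\delta'$ has length $L/\omega$ and an independent uniform direction. Up to the discarded event, it is therefore $\N(0,\sigma^2I_q)$ and independent of the $G_i$ and $e_i$.

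{\em Step 2: generate the data.} Draw the pairs $(X_{0i},\xi_i)$ as above and a decoy $\zeta\sim\N(0,\tau^2I_q)$, independently of everything so far. Set
\[
V_i=G_i+\xi_i\zeta,\qquad \bar\delta=\sigma^2\sum_{i=1}^n\xi_iV_i,\qquad \Phi_i=\varphi_i+\omega(X_{0i}+\bar\delta^\T V_i)\pmod 1 .
\]
Form $X_i$ from $(X_{0i},V_i)$ as above, apply rule (R) with phase $\Phi_i$, and return the resulting $O_i$.

{\em The uniform case.} The $\Phi_i$ are independent and uniform given $\zeta$ and all $(\xi_i,X_i)$. Given $\zeta$, the output is therefore a sample from $\tilde P_{0,\zeta}$.

{\em The planted case.} Let $\mathcal D=(X_{0i},\xi_i,V_i)_{i\le n}$. Because $\sum_i\xi_i^2=n/4$, the conditional law of $\zeta$ given $\mathcal D$ is $\N(\bar\delta,\sigma^2I_q)$. Define
\[
\delta=\bar\delta+\delta' .
\]
The vector $\delta'$ is independent of $(\mathcal D,\zeta)$, so $\delta$ has this same conditional law. Hence $(\delta,\mathcal D)$ and $(\zeta,\mathcal D)$ have the same joint law. In other words, $\delta\sim\N(0,\tau^2I_q)$, and given $\delta$ the triples in $\mathcal D$ are independent draws from the construction preceding (\ref{eq:lda}).

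Put $t_i=X_{0i}+\delta^\T V_i$. Substituting $G_i=V_i-\xi_i\zeta$ into (\ref{eq:secret}) gives
\[
\Phi_i=\omega t_i+e_i-\omega\,\xi_i\,\delta'^\T\zeta\pmod1 .
\]
If rule (R) were applied with the phases $\omega t_i$, the output would be a sample from $\tilde P_{1,\delta}$ given $\delta$. To compare the two choices of phase, condition on everything drawn before (R). The possible results of (R) have probabilities that are bounded away from zero and Lipschitz in the phase. The conditional Kullback--Leibler divergence between the two outputs is thus at most $C\sum_i(e_i-\omega\xi_i\delta'^\T\zeta)^2$. Its expectation is at most
\[
C(n^{-1}+n\,\omega^2\sigma^2q\,\tau^2)=C(n^{-1}+16/\ell)\to0 .
\]
By Pinsker's and Jensen's inequalities, the two outputs are within $o(1)$ in total variation.

In both cases the coefficient vector is small with probability tending to one. For small vectors, conditioning all $n$ observations on $\mathcal G$ changes the law by $o(1)$.
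\end{prf}

To prove Theorem \ref{thm:lower}, compute the interval on the output of Lemma \ref{lem:reduce}. Declare the instance uniform exactly when the interval lies inside $(-\kappa/4,\kappa/4)$. In the uniform case, Lemma \ref{lem:member} shows that the interval contains $0$ and has length $O(\rho_n)=o(\kappa)$ with probability at least $.90-o(1)$. In the planted case, it contains a point below $-\kappa/4$ with probability at least $.95-o(1)$. The error probabilities therefore sum to at most $.15+o(1)$.

\subsection{Proof of Remark \ref{rem:spline}}

Take $r=0$, $k=\lfloor n^a\rfloor$ and $n=\ell^j$, with $j$ as in the proof of Proposition \ref{pro:main}(iv) and also $j>3/a$. Then $\omega\le n^{1/2-c}$ for some $c>0$ and all large $n$. The function $H(u)/u$ has first derivative bounded by $Cc_0$ and second derivative bounded by $C\omega$. Replace it by its linear interpolant $S(u)$ on $N=\lfloor n^{1/2}/\log^2n\rfloor$ equally spaced knots. Let $\mu_1$ be the right derivative of $uS(u)$. For small $c_0$ we still have $|\mu_1|\le1$, so the new law lies in $\OR(k,0)$.

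The interpolation error is $O(\omega/N^2)=o(n^{-1/2})$. The law of the sample therefore changes by $o(1)$ in total variation, and $\theta$ changes by $o(n^{-1/2})=o(\kappa)$. The laws $P_{0,\delta}$ already satisfy the spline model, with the zero spline. The same test applies.

\end{document}
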